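\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\te}{\theta}
\newcommand{\vt}{\vartheta}
\newcommand{\om}{\omega}
\newcommand{\pa}{\partial}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tn}[1]{[\![#1]\!]}

\title{\Large\bf Functional Laplace deconvolution with an unobserved kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recovery of a space-time function $f$ from its noisy Laplace convolution with a kernel that is unknown, nonparametric and never observed. In Dynamic Contrast Enhanced (DCE) imaging, this is the problem of measuring perfusion without an arterial input function. We show that $f$ can be recovered, up to a constant factor, if the contrast agent leaves a part of the tissue in a finite time that varies with the location, and a generic coprimeness condition holds. The scan has to last more than twice the shortest washout time, and the factor two cannot be reduced. We find the minimax rate of the $L^2$-risk over anisotropic H\"older classes, with no logarithmic gap. The rate is polynomial and has a phase transition. On one side of the transition, which includes isotropic images with linear washout, it equals the minimax rate for a known kernel.

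\vspace{2mm}
{\bf Keywords and phrases}: functional Laplace deconvolution, blind deconvolution, minimax convergence rate, arterial input function

\vspace{2mm}
{\bf AMS Subject Classification}: Primary 62G05; Secondary 62C20, 62G20, 45Q05
\end{abstract}

\section{Introduction}

Suppose that one observes
\begin{equation}\label{model}
Y(t,\bx)=q(t,\bx)+\eps\,\xi(t,\bx),\qquad q(t,\bx)=\int_0^t g(t-u)f(u,\bx)\,du,
\end{equation}
where $(t,\bx)\in U=[0,T]\times X$, $X=[0,1]^d$, $d\ge2$, and $\xi$ is Gaussian white noise on $U$. Benhaddou, Pensky and Rajapakshage (2019) introduced this model, with $d=2$ and $T=\infty$, and constructed a near-minimax estimator of $f$ for a known kernel $g$. We ask whether $f$ can be recovered, and how fast, when $Y$ is the only source of information about $g$.

The question comes from Dynamic Contrast Enhanced (DCE) imaging. There, $f(\cdot,\bx)$ is a multiple of the survival function of the time that the contrast agent spends in the voxel $\bx$, and $g$ is the arterial input function (AIF). The AIF is usually read from an image of a large artery. Such measurements suffer from partial volume and flow artifacts, the bolus changes shape on its way to the tissue, and the field of view may contain no suitable artery. These errors are systematic, so averaging does not remove them. On the other hand, all voxels in \eqref{model} share one kernel, and one may hope to eliminate it by comparing them.

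Smoothness of $f$ is not enough for this purpose: one can convolve $f$ with an invertible filter, and $g$ with its inverse, without changing $q$. We use an additional feature. We assume that the agent is washed out of some voxels in a finite time, and that this time is not the same everywhere. Specifically,
\begin{equation}\label{form}
f(t,\bx)=a(t,\bx)\,\big(D(\bx)-t\big)_+^m ,
\end{equation}
where the smooth positive functions $a$ and $D$ and the integer $m\ge1$ are unknown. The case $m=1$ means that the density of the sojourn time is positive at the end of its support. The washout time $D(\bx)$ may exceed $T$ on most of the image, as it would in a leaky tumor. There, $f$ is simply a smooth positive function.

Let $a$ have smoothness $s$ in time and $s_i$ in $x_i$, put $\rho=\sum_i s/s_i$, and let $r$ be the degree of ill-posedness of $g$. Suppose that $T>2\min D$ and that the Laplace transforms of the curves $f(\cdot,\bx)$ have no common zero, which is a generic property. Our main result is that the minimax squared risk of estimating $f/\|f\|$ is of the order
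\begin{equation}\label{rate}
\eps^{\frac{4s}{2s+2r+1+\max(\rho,\,2m)}} .
\end{equation}
For a known kernel, $\max(\rho,2m)$ is replaced by $\rho$. Hence, knowledge of the kernel improves the rate if and only if $2m>\rho$. For an isotropic image $\rho=d$, so that with $m=1$ it brings no improvement. If $T<2\min D$, recovery can fail even without noise.

Laplace deconvolution of a single curve with a known kernel was studied by Dey {\it et al.} (1998), Abramovich {\it et al.} (2013) and Comte {\it et al.} (2017). Vareschi (2015) allowed the kernel to be unknown, as did Benhaddou and Liu (2018) in functional Fourier deconvolution. Both papers require an unbiased noisy copy of $g$, and their risk bounds tend to zero only when the noise in this copy does.

Identification without any copy of the input is classical for discrete filters of finite length; see Xu {\it et al.} (1995), and Lee {\it et al.} (2018) for error bounds under a subspace model. Riabkov and Di Bella (2002) brought these methods to tracer kinetics. The closest results in that field concern parametric compartment models with a parametric input. Holler {\it et al.} (2024) proved identifiability and consistency, and Huang (2026) analyzed identification and the bias caused by pooling many voxels. Nonparametric blind algorithms, such as that of Gr\"uner {\it et al.} (2006), have been assessed empirically. In nonparametric statistics, Hall and Qiu (2007) estimated a blur from an image of a known test pattern, and Gassiat {\it et al.} (2022) showed that multivariate density deconvolution with an unknown noise law is possible at a logarithmic rate. To our knowledge, no convergence rates were available in model \eqref{model} with an unobserved nonparametric kernel.

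Several of our tools are borrowed. The cross-relation and the condition on common zeros are those of Xu {\it et al.} (1995). Test functions built from a net go back to Yatracos (1985). Lemma~\ref{lem:unique}(a) is a relative of the local two-circles theorem of Berenstein and Gay (1986), and the proof of Lemma~\ref{lem:stab} follows the compactness-uniqueness scheme of control theory (Bardos {\it et al.} (1992)). The main new step is Lemma~\ref{lem:stab} itself. It shows that averaging the residual along the surface $t=D(\bx)$ reduces the search for the kernel to a one-dimensional problem, with a loss of $m$ derivatives.

Section~2 constructs the estimator. Section~3 states the assumptions, the identifiability result and the lower bounds, and Section~4 gives the matching upper bounds. All proofs are in Section~5. Section~6 lists the standard facts, labeled (F1)--(F4), that we use along the way.

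\section{Estimation Algorithm.}

Functions of time are extended by zero to $t<0$. Convolution acts in $t$ only and is considered for $t\le T$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, $|\mu|$ for the total variation of a measure on $[0,T]$, $\delta_\tau$ for the unit mass at $\tau$, and $\delta=\delta_0$. Classical time derivatives are denoted by $u',u^{(j)}$, while $\pa$ is the time derivative in the sense of distributions. Thus, if $u$ is Lipschitz on $[0,T]$, then $\pa u=u(0)\delta+u'$ and $1*\pa u=u$. Put
$$
\bar u(t)=\int_Xu(t,\bx)\,d\bx,\qquad I^r(t)=\frac{t^{r-1}}{\Gamma(r)},\qquad K_N(t)=Ne^{-Nt},
$$
with $I^0=\delta$. Powers and inverses of $K_N$ and of measures refer to convolution. The letter $C$ denotes positive constants that may change from line to line.

For $\alpha>0$, let $\ell$ be the largest integer smaller than $\alpha$. The $C^\alpha$ norm on an interval is the sum of the uniform norms of the derivatives of orders $0,\dots,\ell$ and the H\"older constant of order $\alpha-\ell$ of the last one. Fix $A\ge2$, $s>2$ and $s_1,\dots,s_d>0$. Let $\|a\|_\cH$ be the supremum of the $C^s$ norms of $a$ in $t$ and of its $C^{s_i}$ norms in $x_i$, the other variables being fixed. Denote by $\cB$ the set of triples $\te=(a,D,m)$ such that $m$ is an integer,
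$$
1\le m<s-1,\qquad a\ge1/A,\qquad D\ge1/A,\qquad \|a\|_\cH\le A,
$$
and the $C^{\max(s_i,d)}$ norms of $D$ in $x_i$ do not exceed $A$. The set $\cB$ is compact under uniform convergence. We write $f_\te$ for the function \eqref{form}, and assume that the true parameter lies in a given closed set $\Theta\subset\cB$.

Let $f=f_\te$ be the true function and $p=f_{\tilde\te}$ a candidate. Form the cross-relation
\begin{equation}\label{cross}
Z_p=\pa\bar p*Y-\pa p*\bar Y .
\end{equation}
By (F1), the measure $\pa\bar f$ is invertible, so we can define
\begin{equation}\label{hv}
h=(\pa\bar f)^{-1}*\bar p,\qquad v=p-h*\pa f .
\end{equation}
The function $h$ is Lipschitz and depends on $t$ only. Since convolution is commutative,
\begin{equation}\label{Zdec}
Z_p=-\,\pa\bar f*g*v+\eps\,(\pa\bar p*\xi-\pa p*\bar\xi).
\end{equation}
If $p$ is a multiple of $f$, then $v=0$ and $Z_p$ is pure noise, whatever the kernel is. We measure the size of $Z_p$ in two ways at each resolution $N\in\{1,2,4,\dots\}$.

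The first way is aimed at errors in $f$. Let $\cV$ consist of all functions $v$ in \eqref{hv} and all differences $p-f$, where $\te,\tilde\te\in\cB$. Let $\cV_N$ be a smallest $N^{-s}$-net of $\cV$ in $L^2(U)$, and let $\Psi_N$ consist of the functions $K_N^n*v/\|K_N^n*v\|$ with $0\ne v\in\cV_N$ and $n=1,\dots,N$. Put
$$
W_N(u)=\max_{\psi\in\Psi_N}\ \sup_{0\le\tau\le T}\big|\langle\delta_\tau*K_N*u,\psi\rangle\big| .
$$

The second way is aimed at errors in the kernel. Take a smallest uniform $N^{-1}$-net in the set of functions $D$ allowed in $\cB$, add the zero function, and call the result $\mathcal E_N$. For $E\in\mathcal E_N$ and a closed dyadic cube $Q\subset X$ with side at least $1/N$, define
$$
P_{Q,E}\,u(t)=\int_Qu\big(t+E(\bx),\bx\big)\,d\bx,\qquad -A\le t\le T-\max_QE,
$$
and put $S_N(u)=\max_{Q,E}\|P_{Q,E}(K_N*u)\|$. Combine the two quantities into the seminorm
\begin{equation}\label{norm}
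\tn{u}=\sup_N\Big\{N^{-(1+\rho)/2}\,W_N(u)+N^{-1/2}S_N(u)\Big\},\qquad \rho=\sum_{i=1}^d\frac{s}{s_i}.
\end{equation}
A constant factor can always be moved between $f$ and $g$, so our target is $f/\|f\|$. The estimator is
\begin{equation}\label{est}
\widehat f=\widehat p/\|\widehat p\|,\qquad \widehat p\in\arg\min\big\{\tn{Z_p}:\ p=f_{\tilde\te},\ \tilde\te\in\Theta\big\}.
\end{equation}
By Lemma~\ref{lem:norm} below and (F3), the criterion is almost surely finite and continuous on $\Theta$, so a measurable minimizer exists. The construction does not involve $g$, $r$, $\eps$ or the true value of $m$.

\section{Minimax lower bounds for the risk.}

Let $r>0$ be a real number. For $\bx$ with $D(\bx)<T$, let $F(z,\bx)=\int_0^Te^{-zt}f(t,\bx)\,dt$. We impose the following conditions.

\medskip\noindent{\bf Assumption A1.} $g\in L^1(0,T)$, and $\gamma*g=I^r$ for some measure $\gamma$ with $|\gamma|\le A$. The set of such kernels is denoted by $\cG_r$.

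\medskip\noindent{\bf Assumption A2.} $D$ is not constant, and $\min D<T/2$.

\medskip\noindent{\bf Assumption A3.} There is no $z\in\mathbb C$ such that $F(z,\bx)=0$ for all $\bx$ with $D(\bx)<T$.

\medskip
Assumption A1 holds, for a large enough $A$, whenever $g=I^r*(B\delta+k)$ with $B\ne0$ and $k\in L^1(0,T)$, because Volterra equations of the second kind are solvable on $[0,T]$. This covers all kernels of Benhaddou {\it et al.} (2019), with no condition on the zeros of their Laplace transforms, as well as the gamma variates $t^{r-1}e^{-\lambda t}$. The first theorem describes the role of the other two assumptions.

\begin{theorem}\label{th:id}
Let $\te=(a,D,m)\in\cB$.

(i) Let $\te$ and $\tilde\te\in\cB$ satisfy A2 and A3. If $g*f_\te=\tilde g*f_{\tilde\te}$ with $g\in\cG_r$ and $\tilde g\in L^1(0,T)$, then $f_{\tilde\te}=cf_\te$ and $g=c\tilde g$ for some $c>0$.

(ii) Let $D$ be nonconstant and $\min D<T$. If A3 holds at $\te$, then it holds in a neighborhood of $\te$ in $\cB$. It holds when $a\equiv1$. For any $a$, there is a smooth $a_1$ such that it holds at $(a+\lambda a_1,D,m)$ for all but finitely many $\lambda$.

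(iii) Let $\min D>T/2$ and $a\equiv1$. Then there are $\tilde\te=(\tilde a,D,m)\in\cB$, with $\|\tilde a-1\|_\cH$ arbitrarily small, and $g,\tilde g\in\cG_r$, such that $g*f_\te=\tilde g*f_{\tilde\te}$ although $f_\te$ and $f_{\tilde\te}$ are not proportional.
\end{theorem}

If $D$ is nonconstant and $T/2<\min D<T$, then by (ii) both parameters in (iii) satisfy A3. Therefore, $T/2$ in A2 cannot be replaced by a larger number.

We call a closed set $\Theta\subset\cB$ {\it admissible} if all its elements satisfy A2 and A3, and write $\Theta_m$ for its part with a given $m$. We call $\Theta_m$ {\it thick} if, for some $a_*$, $D_*$ and $\eta>0$, it contains all $(a,D_*,m)$ with $\|a-a_*\|_\cH\le\eta$. By Theorem~\ref{th:id}(ii), a small closed neighborhood of any point of $\cB$ that satisfies A2, A3, $\min a>1/A$ and $\|a\|_\cH<A$ has both properties. Near $a\equiv1$, both properties survive if one also requires $f$ to decrease in $t$, as it does in DCE imaging.

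For an estimator $\tilde f$ and a set of kernels $\cG$, put
$$
R_\eps(\tilde f,\Theta_m,\cG)=\sup_{\te\in\Theta_m}\,\sup_{g\in\cG}\ \EE\Big\|\tilde f-\frac{f_\te}{\|f_\te\|}\Big\|^2,
\qquad \Delta_\eps(\kappa)=\eps^{\frac{4s}{2s+2r+1+\kappa}} .
$$

\begin{theorem}\label{th:low}
Let $\Theta$ be admissible and $\Theta_m$ thick. Then there is $\underline C>0$ such that, for all small $\eps$,
\begin{align}
\inf_{\tilde f}R_\eps(\tilde f,\Theta_m,\{I^r\})&\ge\underline C\,\Delta_\eps(\rho),\label{low1}\\
\inf_{\tilde f}R_\eps(\tilde f,\Theta_m,\cG_r)&\ge\underline C\,\Delta_\eps\big(\max(\rho,2m)\big).\label{low2}
\end{align}
\end{theorem}

The term $2m$ arises as follows. An oscillation of frequency $N$ in the kernel can be absorbed by $f$ as long as $t<D(\bx)$. It becomes visible only after the washout, where it is damped by the factor $N^{-m}$.

\section{Upper bounds for the risk.}

The upper bound rests on three lemmas. The first one lists the properties of the seminorm \eqref{norm}.

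\begin{lemma}\label{lem:norm}
(a) For any measure $\mu$ and any $p$ that is Lipschitz in $t$,
$$
\tn u\le2\|u\|,\qquad\tn{\mu*u}\le|\mu|\,\tn u,\qquad
\tn{\pa\bar p*u-\pa p*\bar u}\le3\sup_\bx|\pa p(\cdot,\bx)|\ \tn u .
$$
(b) $\EE\tn\xi^2<\infty$.

\noindent(c) Let $g\in\cG_r$, $v\in\cV$, $n=\lceil r\rceil+1$ and $N\ge n$. Then
$$
\|K_N^n*v\|\le2N^{-s}+CN^{r+(1+\rho)/2}\tn{g*v},\qquad S_N(K_N^{n-1}*v)\le CN^{r+1/2}\tn{g*v}.
$$
\end{lemma}

The second lemma says that smoothing does not hide the difference between two functions of the form \eqref{form}, even though their edges differ.

\begin{lemma}\label{lem:inv}
Fix an integer $n\ge1$ and $c_0>0$. For all $\te,\tilde\te\in\cB$, $|c|\le c_0$ and real $N\ge1$, the function $u=f_{\tilde\te}-cf_\te$ satisfies
$\|u\|\le C\big(\|K_N^n*u\|+N^{-s}\big)$.
\end{lemma}

The third lemma is the stability estimate. Its essential feature is that the factor $N^m$ multiplies only $S_N$, whose noise level is that of a one-dimensional problem.

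\begin{lemma}\label{lem:stab}
Let $\Theta$ be admissible and $n\ge1$ an integer. There is $C$ such that, for all $\te\in\Theta_m$, $\tilde\te\in\Theta$ and dyadic $N$, the functions $f=f_\te$, $p=f_{\tilde\te}$ and $v$ in \eqref{hv} satisfy
\begin{equation}\label{stab}
\min_{c\in\mathbb R}\|p-cf\|\le C\Big\{N^{-s}+\|K_N^n*v\|+N^mS_N(K_N^{n-1}*v)\Big\}.
\end{equation}
\end{lemma}

\begin{theorem}\label{th:up}
Let $\Theta$ be admissible and let $\widehat f$ be given by \eqref{est}. For every $r>0$ and every $m$, there is $\overline C$ such that, for all small $\eps$,
\begin{equation}\label{up1}
R_\eps(\widehat f,\Theta_m,\cG_r)\le\overline C\,\Delta_\eps\big(\max(\rho,2m)\big).
\end{equation}
For estimators that may depend on the kernel,
\begin{equation}\label{up2}
\sup_{g\in\cG_r}\ \inf_{\tilde f}R_\eps(\tilde f,\Theta_m,\{g\})\le\overline C\,\Delta_\eps(\rho).
\end{equation}
\end{theorem}

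Theorems \ref{th:low} and \ref{th:up} together establish the rate \eqref{rate} and its counterpart for a known kernel. The result does not require \eqref{form} to hold exactly. If a function of small norm $\eps_1$ is added to $q$, for instance because of a weak leakage, the same proof and the inequality $\tn u\le2\|u\|$ give \eqref{up1} with $\eps+\eps_1$ in place of $\eps$.

Theorem \ref{th:up} has limitations. The estimator uses the set $\Theta$ and the smoothness indices, and we do not claim that it can be computed efficiently. The constant $\overline C$ comes from a compactness argument and is not explicit. The boundary case $T=2\min D$ is not covered.

\section{Proofs.}

Throughout, $\varphi$ is a fixed infinitely differentiable probability density with compact support in $(0,1)$.

\subsection{Proof of the identifiability results.}

If $D(\bx)<T$, then
\begin{equation}\label{der}
\pa^{m+1}f(\cdot,\bx)=\sum_{j=0}^mf^{(j)}(0,\bx)\,\pa^{m-j}\delta+b(\bx)\,\delta_{D(\bx)}+\sigma(\cdot,\bx),
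\end{equation}
where $b(\bx)=(-1)^{m+1}m!\,a(D(\bx),\bx)$, and $\sigma$ equals $f^{(m+1)}$ on $(0,D(\bx))$ and zero elsewhere. If $D(\bx)\ge T$, the same formula holds for $t<T$ without the atom.

Put $z_-=\max(-\mathrm{Re}\,z,0)$. Since $s>m+1$, the functions $\sigma(\cdot,\bx)$ are uniformly H\"older on $(0,D(\bx))$. Approximating them by $C^1$ functions and integrating by parts, we obtain, uniformly in $\te\in\cB$ and in $\bx$ with $D(\bx)<T$,
\begin{equation}\label{RL}
\int e^{-zt}\sigma(t,\bx)\,dt=o\big(e^{D(\bx)z_-}\big),\qquad|z|\to\infty .
\end{equation}

\begin{lemma}\label{lem:lap}
For each $\kappa>0$ there is $C$ with the following property. If $\te\in\cB$ and $D_i=D(\bx_i)$ satisfy $D_1+\kappa\le D_2<T$, then
$$
\max_{i=1,2}\,|F(z,\bx_i)|\,e^{-D_iz_-}\ge C^{-1}|z|^{-m-1}\quad\mbox{for }|z|\ge C .
$$
\end{lemma}

\noindent{\bf Proof.} By \eqref{der} and \eqref{RL},
$$
z^{m+1}F(z,\bx_i)=f(0,\bx_i)z^m(1+o(1))+b(\bx_i)e^{-D_iz}+o(e^{D_iz_-}).
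$$
The numbers $f(0,\bx_i)$ and $|b(\bx_i)|$ are bounded away from zero and infinity. If $\mathrm{Re}\,z\ge0$, the first term dominates. If $\mathrm{Re}\,z<0$, one of the first two terms dominates and gives the bound, unless $|z|^me^{-D_iz_-}$ lies in a fixed compact subset of $(0,\infty)$. If this happens for both $i$, then $e^{\kappa z_-}$ is bounded, and hence so is $|z|$. \hfill$\Box$

\begin{lemma}\label{lem:unique}
Let $\te\in\cB$ satisfy A2 and A3, and let $f=f_\te$.

(a) If $h\in L^2(0,T)$ and $h*\pa f=0$ almost everywhere on $\{D(\bx)<t<T\}$, then $h$ is constant.

(b) Let $\tilde\te=(\tilde a,\tilde D,\tilde m)\in\cB$ satisfy A2, and let $v=0$ in \eqref{hv}. Then $\tilde m=m$, $\min(\tilde D,T)=\min(D,T)$, and $p=cf$ with $c>0$.
\end{lemma}

\noindent{\bf Proof.} (a) By (F3), the equation holds for every $\bx$ with $D(\bx)<T$. Choose $\bx_1,\bx_2$ with $D_1<D_2<T/2$. Put $f_i=f(\cdot,\bx_i)$, and let $u_i$ equal $h*\pa f_i$ on $[0,T]$ and zero elsewhere. Then $u_i$ is supported in $[0,D_i]$, and $u_1*f_2=u_2*f_1$ on $[0,T]$. Computed on the whole line, both sides are supported in $[0,D_1+D_2]\subset[0,T]$, so they are equal everywhere. Hence the Laplace transforms satisfy $U_1/F_1=U_2/F_2=:H$.

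Since $|U_i(z)|\le Ce^{D_iz_-}$, Lemma~\ref{lem:lap} gives $|H(z)|\le C|z|^{m+1}$ for large $|z|$. Thus the meromorphic function $H$ is rational. Moreover, $H(z)/z=U_1(z)/(zF_1(z))\to0$ as $z\to+\infty$. So $H(z)/z$ is the Laplace transform of an exponential polynomial $h_1$ with $h_1*\pa f_1=u_1$. By (F1), $h=h_1$ on $[0,T]$.

For $t>D(\bx)$, the value $(h*\pa f)(t,\bx)$ involves $h$ only at positive arguments. Hence the classical derivatives of $h$ solve the same equations. If $h$ is not constant, a complex linear combination of $h$ and its derivatives equals either $e^{zt}$ with $z\ne0$, or $t$ plus a constant. The equations then read $ze^{zt}F(z,\bx)=0$ or $F(0,\bx)=0$. Both contradict A3.

(b) Let $k=\min(m,\tilde m)$. Differentiation of $p=f(0,\bx)h+h*f'$ gives
$$
f(0,\bx)h^{(j)}=p^{(j)}-\sum_{i=1}^jf^{(i)}(0,\bx)h^{(j-i)}-h*f^{(j+1)},\qquad 0\le j<k,
$$
and shows by induction that $h,\dots,h^{(k-1)}$ are Lipschitz on $[0,T]$. Differentiate once more, using $(h*f^{(k)})'=h(0)f^{(k)}+h'*f^{(k)}$. It follows that
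$$
f(0,\bx)h^{(k)}-p^{(k)}(\cdot,\bx)+h(0)f^{(k)}(\cdot,\bx)
$$
is continuous on $(0,T)$ for every $\bx$. Here $h(0)=\bar p(0)/\bar f(0)>0$.

The only possible jumps of $p^{(k)}$ and $f^{(k)}$ are at $\tilde D(\bx)$ and $D(\bx)$, respectively, and both have the sign $(-1)^{k+1}$. So a jump of $h^{(k)}$ of this sign must lie at $\tilde D(\bx)$ for every $\bx$, and a jump of the opposite sign must lie at $D(\bx)$ for every $\bx$. Since $D$ and $\tilde D$ are not constant, $h^{(k)}$ has no jumps. Therefore $p^{(k)}$ and $h(0)f^{(k)}$ have the same jumps in $(0,T)$. By A2, at least one of them has a jump for some $\bx$. This forces $\tilde m=m$ and $\min(\tilde D,T)=\min(D,T)$. Now $h*\pa f=p=0$ for $D(\bx)<t<T$, and (a) applies. \hfill$\Box$

\medskip\noindent{\bf The proof of Theorem \ref{th:id}.}
(i) Let $p=f_{\tilde\te}$. The expression \eqref{cross} vanishes for $Y=\tilde g*p$, so $g*v=0$ by \eqref{Zdec} and (F1). By A1, $I^r*v=0$, and hence $v=0$. Lemma~\ref{lem:unique}(b) gives $p=cf$, and then $g=c\tilde g$ by (F1).

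(ii) Fix $\bx_1,\bx_2$ with $D(\bx_1)<D(\bx_2)<T$. Suppose that parameters converging to $\te$ have common zeros $z_1,z_2,\dots$. By Lemma~\ref{lem:lap} these zeros are bounded, and any limit point is a common zero for $\te$. This proves the first claim.

If $a\equiv1$, then $F(z,\bx)=D(\bx)^{m+1}\Phi(zD(\bx))$, where $\Phi$ is entire and $\Phi(0)>0$. The zeros of $\Phi$ are isolated, while the values of $D$ below $T$ fill an interval. So A3 holds.

For general $a$, the set $Z$ of common zeros of $F(\cdot,\bx_1)$ and $F(\cdot,\bx_2)$ is finite by Lemma~\ref{lem:lap}. Take a third point $\bx_3$ with $D(\bx_3)<T$. Let $a_1$ vanish at $\bx_1$ and $\bx_2$, and let $a_1(\cdot,\bx_3)$ be a nonnegative bump in $(0,D(\bx_3))$, so narrow that $\int e^{-zt}a_1(t,\bx_3)(D(\bx_3)-t)^mdt\ne0$ for $z\in Z$. Each $z\in Z$ is then a common zero for at most one $\lambda$.

(iii) Choose a closed interval $\Lambda\subset(0,T)$ around $T/2$, contained in $(T-\min D,\min D)$. Let $k\ne0$ be smooth, supported in $\Lambda$ and orthogonal to all polynomials of degree at most $m$. For $u\in\Lambda$ and $\max\Lambda\le t\le T$, we have $f(t-u,\bx)=(D(\bx)-t+u)^m$. So $k*f$ vanishes for $t\in[0,T]\setminus\Lambda$. On $\Lambda\times X$, the function $D-t$ is bounded away from zero. Hence $(\delta+\lambda k)*f$ has the form \eqref{form} with $\|\tilde a-1\|_\cH\le C\lambda$. It differs from $f$ by (F1) and equals $f$ near $t=0$, so it is not a multiple of $f$. Take $g=I^r$ and $\tilde g=(\delta+\lambda k)^{-1}*I^r$ with a small $\lambda>0$. \hfill$\Box$

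\subsection{Proof of the lower bounds for the risk.}

We use Fano's inequality in the form of Lemma A.1 of Bunea {\it et al.} (2007). Suppose that $\mathcal M\ge2$ parameter values have targets at pairwise distances at least $2\eta$, and pairwise Kullback divergences at most $(\log\mathcal M)/16$. Then the minimax squared risk is at least an absolute constant times $\eta^2$. In model \eqref{model}, the divergence equals $\|q-\tilde q\|^2/(2\eps^2)$. By the Varshamov--Gilbert lemma, for $\aleph\ge8$ there are at least $2^{\aleph/8}$ vectors $\vt\in\{0,1\}^\aleph$ at pairwise Hamming distances at least $\aleph/8$. Below, $\vt$ runs over such a set.

Let $f_*$ correspond to the point $(a_*,D_*,m)$ in the definition of thickness. Put $\tau=\min D_*/4$, $J=\lceil r\rceil$ and $\psi=\varphi^{(J+m+1)}$. Let $\lambda>0$ be a small constant, and let $j$ run over the integers with $[j/N,(j+1)/N]\subset[\tau,2\tau]$. By the second identity in \eqref{filt},
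\begin{equation}\label{interp}
N^r\|I^r*u\|\le C\sum_{l=0}^JN^l\|I^l*u\| .
\end{equation}

All our test functions coincide with $f_*$ for $t\le\tau$. For two of them, $f$ and $p$, let $\eta$ be the distance between $f/\|f\|$ and $p/\|p\|$. Restriction to $t\le\tau$ gives $\big|\|f\|^{-1}-\|p\|^{-1}\big|\le C\eta$, and therefore $\|f-p\|\le C\eta$. So it suffices to separate the functions before normalization.

\medskip\noindent{\bf Case 1: the kernel $I^r$.} Let $M_i=\lceil N^{s/s_i}\rceil$ and
$$
f_\vt=f_*+\lambda N^{-s}\sum_{j,\mathbf k}\vt_{j,\mathbf k}\,\psi(Nt-j)\prod_{i=1}^d\varphi(M_ix_i-k_i),\qquad 0\le k_i<M_i .
$$
There are $\aleph\asymp N^{1+\rho}$ terms. The function $(D_*-t)^{-m}$ has a finite $\cH$-norm on $[0,3\tau]\times X$. Hence $f_\vt$ has the form \eqref{form} with $\|a-a_*\|_\cH\le C\lambda$, and its parameter lies in $\Theta_m$.

The pairwise distances are at least $\lambda N^{-s}/C$. Also, $\|I^l*(f_\vt-f_*)\|\le C\lambda N^{-s-l}$ for $l\le J$. By \eqref{interp}, the divergences are at most $C\lambda^2\eps^{-2}N^{-2s-2r}$. For $N=\eps^{-2/(2s+2r+1+\rho)}$, this is at most $C\lambda^2\aleph$. Taking $\lambda$ small, we obtain \eqref{low1}.

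\medskip\noindent{\bf Case 2: varying kernels.} Let $\chi$ be smooth, equal to one on $[0,2\tau]$ and to zero on $[3\tau,T]$. With $\aleph\asymp N$ terms, put
$$
k_\vt=\lambda N^{1-s}\sum_j\vt_j\psi(Nt-j),\qquad f_\vt=f_*+\chi\cdot(k_\vt*f_*),\qquad g_\vt=(\delta+k_\vt)^{-1}*I^r .
$$
For large $N$ we have $|k_\vt|\le1/2$, so $g_\vt\in\cG_r$. The identity $k_\vt*f_*=(1*k_\vt)*\pa f_*$ shows that the $C^s$ norm of $k_\vt*f_*$ in $t$ is at most $C\lambda$. For $t\le3\tau$, its $C^{s_i}$ norm in $x_i$ is at most $C|k_\vt|\le C\lambda$. So the parameter of $f_\vt$ lies in $\Theta_m$. The same identity on $[0,2\tau]$, together with (F1), gives
$$
\|f_\vt-f_{\tilde\vt}\|\ge C^{-1}\|1*(k_\vt-k_{\tilde\vt})\|\ge\lambda N^{-s}/C .
$$

Next, $g_\vt*f_\vt=I^r*f_*-g_\vt*u$, where $u=(1-\chi)(k_\vt*f_*)$. For $0\le l\le J$, put
$$
V_l=I^l*k_\vt*f_*=(I^{l+m+1}*k_\vt)*\pa^{m+1}f_* .
$$
The function $I^{l+m+1}*k_\vt$ is supported in $[\tau,2\tau]$ and bounded by $C\lambda N^{-s-m-l}$. For $t>2\tau$, the terms of \eqref{der} located at the origin do not contribute, so $|V_l|\le C\lambda N^{-s-m-l}$ there. By the Leibniz rule,
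$$
u=(1-\chi)\,\pa^lV_l=\sum_{i=0}^l(-1)^i\binom li\pa^{l-i}\big[(1-\chi)^{(i)}V_l\big].
$$
Thus $\|I^l*u\|\le C\lambda N^{-s-m-l}$, and \eqref{interp} yields $\|g_\vt*u\|\le C\lambda N^{-s-m-r}$. For $N=\eps^{-2/(2s+2r+1+2m)}$, the divergences are at most $C\lambda^2\aleph$. This gives a lower bound of the order $\Delta_\eps(2m)$ which, together with \eqref{low1}, proves \eqref{low2}. \hfill$\Box$

\subsection{Proof of the upper bounds for the risk.}

{\bf The proof of Lemma \ref{lem:norm}.}
(a) Shifts, the operators $P_{Q,E}$ and convolution with $K_N$ are contractions in $L^2$, and they commute with convolution by $\mu$. This gives the first two inequalities. Both $W_N(\pa p*\bar u)$ and $S_N(\pa p*\bar u)$ are at most $\sup_\bx|\pa p|\,\|K_N*\bar u\|$. Taking $Q=X$ and $E=0$ shows that $\|K_N*\bar u\|\le S_N(u)$, and the third inequality follows. The arguments for the last two inequalities apply also to $u=\xi$ and $u=Y$.

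(b) We have $v=p-(\pa\bar f)^{-1}*\pa\bar p*f$, and the derivative can be moved between the last two factors. Also,
$$
(\pa\bar f)^{-1}-(\pa\bar f_1)^{-1}=(\pa\bar f)^{-1}*(\pa\bar f_1)^{-1}*\pa(\bar f_1-\bar f).
$$
Vary one factor at a time, and move the derivative from the increment to the undifferentiated factor. By (F1), this shows that $v$ is a Lipschitz function of $(f,p)$ in $L^2$. Hence (F4) gives $\log\mathrm{card}\,\Psi_N\le CN^{1+\rho}$. Since $\sum_i1/\max(s_i,d)\le1$, it also shows that there are at most $e^{CN}$ pairs $(Q,E)$.

For a fixed $\psi$, the Gaussian process $\tau\mapsto\langle\delta_\tau*K_N*\xi,\psi\rangle$ has variance at most one. By (F2), its increments have standard deviations at most $2N|\tau-\tilde\tau|$. By Dudley's bound, the expected supremum of its modulus is at most $C\sqrt{\log(2N)}$. For a fixed pair $(Q,E)$, we have $\EE\|P_{Q,E}(K_N*\xi)\|^2\le CN$. Each of these suprema and norms is a supremum of centered Gaussian variables with variances at most one. Gaussian concentration and the union bound give
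$$
\Pr\big\{N^{-(1+\rho)/2}W_N(\xi)+N^{-1/2}S_N(\xi)>C+2\lambda\big\}\le2e^{-N\lambda^2/2},\qquad\lambda\ge1 .
$$
It remains to sum over dyadic $N$.

(c) By A1 and the first identity in \eqref{filt}, $K_N^{n-1}=N^r\mu*g$ with $|\mu|\le C$. This proves the bound for $S_N$. Using the element of $\cV_N$ nearest to $v$, we also get
$$
\|K_N^n*v\|\le2N^{-s}+W_N(K_N^{n-1}*v)\le2N^{-s}+CN^rW_N(g*v),
$$
which proves the other bound. \hfill$\Box$

\medskip\noindent{\bf The proof of Lemma \ref{lem:inv}.}
It suffices to consider large $N$ and to prove the inequality for each fixed $\bx$. Let $t_1\le t_2$ be the numbers $\min(D(\bx),T)$ and $\min(\tilde D(\bx),T)$ in increasing order. Then $u$ has a bounded $C^s$ norm on $[0,t_1]$ and on $[t_1,t_2]$, and vanishes after $t_2$.

Let $\Lambda$ be one of these two intervals, of length at least $1/N$. Split it into cells with lengths in $[1/N,2/N]$. Let $\pi$ be the piecewise Taylor polynomial of $u$, so that $|u-\pi|\le CN^{-s}$ on $\Lambda$. Obtain $\phi$ by multiplying $\pi$ on each cell $[\alpha,\beta]$ by $\varphi((t-\alpha)/(\beta-\alpha))$. All norms on polynomials of a bounded degree are equivalent, so
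$$
\|\pi\|^2\le C\langle\pi,\phi\rangle,\qquad\|\phi\|+\|(1-\pa/N)^n\phi\|\le C\|\pi\| .
$$
By (F2), $\langle u,\phi\rangle=\langle K_N^n*u,(1-\pa/N)^n\phi\rangle$. Consequently, $\|u\|_{L^2(\Lambda)}\le C(\|K_N^n*u\|+N^{-s})$.

For large $N$ this covers $[0,t_1]$, and only the case $0<t_2-t_1<1/N$ remains. On $[t_1,t_2]$, just one of the two terms of $u$ is present, so $|u|\le A^2|u(t_1)|$ there. Taylor expansion on $[t_1-1/N,t_1]$ gives $|u(t_1)|\le C(N^{1/2}\|u\|_{L^2(0,t_1)}+N^{-s})$. Hence $\|u\|_{L^2(t_1,t_2)}\le C(\|u\|_{L^2(0,t_1)}+N^{-s})$. \hfill$\Box$

\medskip\noindent{\bf The proof of Lemma \ref{lem:stab}.}
Suppose that \eqref{stab} fails. Then there is a sequence of triples $(\te,\tilde\te,N)$, whose index we suppress, such that $\om=\min_c\|p-cf\|$ is positive and
\begin{equation}\label{contra}
N^{-s}+\|K_N^n*v\|+N^mS_N(K_N^{n-1}*v)=o(\om).
\end{equation}
Since $\om$ is bounded, $N\to\infty$. We pass to subsequences freely and mark limits by the subscript $\infty$. In particular, $\te\to\te_\infty$ and $\tilde\te\to\tilde\te_\infty$ in $\Theta$.

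\medskip\noindent{\it Step 1: normalization.} Both $v$ and $K_N^n*v$ converge to $v_\infty$ in $L^2$, so $v_\infty=0$. By Lemma~\ref{lem:unique}(b), $\tilde m=m$, $\min(\tilde D_\infty,T)=\min(D_\infty,T)$ and $p_\infty=c_\infty f_\infty$ with $c_\infty>0$. Hence $\om\to0$, and the minimizer $c$ tends to $c_\infty$. Put
$$
u=p-cf,\qquad\tilde h=(h-c)/\om=(\pa\bar f)^{-1}*\bar u/\om .
$$
Then $\|u\|=\om$, $\langle u,f\rangle=0$, $\|\tilde h\|\le C$, and
\begin{equation}\label{lin}
u/\om=\tilde h*\pa f+v/\om .
\end{equation}

\noindent{\it Step 2: $\tilde h$ tends to zero weakly.} By \eqref{lin}, $v/\om$ is bounded in $L^2(U)$. For a smooth $\phi$ supported inside $U$,
$$
\langle v,\phi\rangle=\langle K_N^n*v,(1-\pa/N)^n\phi\rangle=o(\om),
$$
so $v/\om\to0$ weakly. Let $\tilde h_\infty$ be a weak limit of $\tilde h$. By \eqref{lin} and (F3), $u/\om\to\tilde h_\infty*\pa f_\infty$ weakly. On every compact subset of $\{D_\infty(\bx)<t<T\}$, the function $u$ is eventually zero. Lemma~\ref{lem:unique}(a) shows that $\tilde h_\infty$ is constant, so the weak limit of $u/\om$ is the product $\tilde h_\infty f_\infty$. Since $\langle u,f\rangle=0$, we get $\tilde h_\infty=0$.

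\medskip\noindent{\it Step 3: two cubes and two scales.} Choose $t_0$ with $\min D_\infty<t_0<\min(T/2,\max D_\infty)$. By (F3), $D_\infty$ is continuously differentiable. Following a segment from a point of minimum to a point of maximum, we find fixed dyadic cubes $Q_1,Q_2$ and an index $i_0$ such that
$$
D_\infty<t_0\ \mbox{ and }\ \frac{\pa D_\infty}{\pa x_{i_0}}\ne0\ \mbox{ on }Q_1,\qquad t_0<D_\infty<T/2\ \mbox{ on }Q_2 .
$$

Let $\eta=\max_{Q_2}|D-\tilde D|$, so that $\eta\to0$. By (F3), the gradient of $D-\tilde D$ on $Q_2$ is at most $C\eta^{1-1/d}$. Hence $|D-\tilde D|\ge\eta/2$ on a subset of $Q_2$ of measure at least $\eta/C$. Between the two edges only one of $p$ and $cf$ is nonzero, so $\int u^2dt\ge\eta^{2m+1}/C$ on this subset. Therefore $\eta\le C\om^{1/(m+1)}$.

Since $s>m+1$ and $N^{-s}=o(\om)$, we can choose $M$ and $L$ with
\begin{equation}\label{scales}
\om^{-1/s}\ll M\ll L\ll\min\big(N,\om^{-1/(m+1)}\big),
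\end{equation}
where $\ll$ means that the ratio tends to zero. In particular, $\eta=o(1/L)$.

Put $\varphi_L(t)=L\varphi(Lt)$ and $y=\varphi_L*\tilde h$. The function $y$ is smooth on $(-\infty,T]$, tends to zero weakly in $L^2(0,T)$, and satisfies $\|y'\|\le CL$. For $j\le m$, the function $\pa^j\varphi_L$ is the convolution of $K_N^n$ with $(1+\pa/N)^n\pa^j\varphi_L$, whose variation is at most $CL^j\le CN^m$. So \eqref{contra} and \eqref{lin} imply that, for $Q\in\{Q_1,Q_2\}$ and uniformly in $E\in\mathcal E_N$,
\begin{equation}\label{stack}
\big\|\pa^jP_{Q,E}\big(y*\pa f-\varphi_L*u/\om\big)\big\|\to0,\qquad0\le j\le m .
\end{equation}

We shall also use the following observation. Call a family of measures on $[0,T]$ {\it smoothing} if their Fourier transforms are dominated by one bounded function that vanishes at infinity. Then $\|\mu*y\|\to0$ uniformly over the family. Indeed, the Fourier transforms of $y\mathbb I_{[0,T]}$ are bounded in $L^2$ and in $L^\infty$ and tend to zero pointwise, so the claim follows from Plancherel's identity. By \eqref{RL}, the functions $\sigma(\cdot,\bx)$ with $\bx\in Q_1\cup Q_2$ form a smoothing family.

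\medskip\noindent{\it Step 4: late times.} Put $f_1=\int_{Q_1}f\,d\bx$ and write
$$
\pa^{j+1}f_1=\sum_{i=0}^jf_1^{(i)}(0)\,\pa^{j-i}\delta+\mu_j,\qquad0\le j\le m .
$$
We claim that the measures $\mu_j$ form a smoothing family. For $j<m$, they have densities of uniformly bounded variation. For $j=m$, in view of \eqref{der}, it suffices to check that
$$
\int_{Q_1}b(\bx)\exp\{-\mathrm i\nu D(\bx)\}\,d\bx\to0\quad\mbox{as }|\nu|\to\infty,
$$
uniformly along the sequence. The functions $b$ are bounded and equicontinuous, so they can be approximated uniformly, to any given accuracy, by functions with uniformly bounded gradients. By (F3), $\pa D/\pa x_{i_0}$ is eventually bounded away from zero on $Q_1$. It is also uniformly Lipschitz in $x_{i_0}$. One integration by parts in $x_{i_0}$ proves the claim.

Eventually, $\varphi_L*u=0$ on $(t_0,T)\times Q_1$. So \eqref{stack} with $Q=Q_1$ and $E=0$ gives $\sum_{i\le j}f_1^{(i)}(0)y^{(j-i)}\to0$ in $L^2(t_0,T)$. Since $f_1(0)$ is bounded away from zero, induction on $j$ yields
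\begin{equation}\label{late}
\|y^{(j)}\|_{L^2(t_0,T)}\to0,\qquad0\le j\le m .
\end{equation}

\noindent{\it Step 5: early times.} Take $E\in\mathcal E_N$ within $1/N$ of $D$. Eventually, for $\bx\in Q_2$ and $3/L<t<T/2$,
$$
t_0<t+E(\bx)<T,\qquad t+E(\bx)-1/L>\max\big(D(\bx),\tilde D(\bx)\big).
$$
By the second inequality, $\varphi_L*u$ vanishes at $(t+E(\bx),\bx)$. Apply \eqref{stack} with $Q=Q_2$ and $j=m$, and use \eqref{der}. We find that
$$
\int_{Q_2}\Big[\sum_{i=0}^mf^{(i)}(0,\bx)\,y^{(m-i)}(t+E(\bx))+(\sigma*y)(t+E(\bx),\bx)+b(\bx)\,y\big(t+E(\bx)-D(\bx)\big)\Big]d\bx
$$
tends to zero in $L^2(3/L,T/2)$. The sum tends to zero by \eqref{late}, and the second term does so by the smoothing property. In the last term, replacing the argument of $y$ by $t$ produces an error of at most $C\|y'\|/N\le CL/N\to0$. Finally, $b$ has a constant sign and $|b|\ge1/A$. Hence $y\to0$ in $L^2(3/L,T/2)$. Since $t_0<T/2$, this and \eqref{late} give
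\begin{equation}\label{all}
\|y\|_{L^2(3/L,T)}\to0 .
\end{equation}

\noindent{\it Step 6: contradiction.} We have $\|y\|_{L^1(0,3/L)}\le CL^{-1/2}$. By (F2), Young's inequality, \eqref{scales} and \eqref{all},
$$
\|K_M*\tilde h\|\le|K_M-K_M*\varphi_L|\,\|\tilde h\|+\|K_M*y\|\le C\frac ML+C\sqrt{\frac ML}+o(1)\to0 .
$$
The third identity in \eqref{filt} gives $\|K_M^n*v\|\le\|K_N^n*v\|=o(\om)$. So \eqref{lin} implies $\|K_M^n*u\|=o(\om)$. By Lemma~\ref{lem:inv} and \eqref{scales},
$$
\om=\|u\|\le C\big(\|K_M^n*u\|+M^{-s}\big)=o(\om),
$$
which is impossible. \hfill$\Box$

\medskip\noindent{\bf The proof of Theorem \ref{th:up}.}
Let $v$ correspond to $f$ and $p=\widehat p$. By Lemma~\ref{lem:norm}(a), the noise term in \eqref{Zdec} has seminorm at most $C\eps\tn\xi$ for all candidates simultaneously. In particular, $\tn{Z_{\widehat p}}\le\tn{Z_f}\le C\eps\tn\xi$. Using \eqref{Zdec} again and (F1), we obtain
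$$
\tn{g*v}\le C\tn{\pa\bar f*g*v}\le C\eps\tn\xi .
$$
Put $\kappa=\max(\rho,2m)$ and $n=\lceil r\rceil+1$. Lemmas \ref{lem:norm}(c) and \ref{lem:stab} give, for every dyadic $N\ge n$,
$$
\min_c\|\widehat p-cf\|\le C\big(N^{-s}+\eps N^{r+(1+\kappa)/2}\tn\xi\big).
$$
The minimizing $c$ is positive, so $\|\widehat f-f/\|f\|\,\|\le2\|\widehat p-cf\|/\|\widehat p\|$. The norm $\|\widehat p\|$ is bounded away from zero on $\cB$. Choosing $N\asymp\eps^{-2/(2s+2r+1+\kappa)}$ and using Lemma~\ref{lem:norm}(b), we obtain \eqref{up1}.

If $g$ is known, let $p$ minimize $\tn{Y-g*p}$ over $\Theta_m$. Then $\tn{g*(p-f)}\le2\eps\tn\xi$. Since $p-f\in\cV$, Lemmas \ref{lem:norm}(c) and \ref{lem:inv} give $\|p-f\|\le C(N^{-s}+\eps N^{r+(1+\rho)/2}\tn\xi)$. The same choice of $N$, with $\kappa=\rho$, proves \eqref{up2} for the estimator $p/\|p\|$. \hfill$\Box$

\section{Facts about causal convolutions and H\"older classes.}

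{\bf (F1)} Let $u$ be Lipschitz on $[0,T]$ with $u(0)>0$. The Neumann series shows that $\pa u$ has an inverse, equal to $\delta/u(0)$ plus a bounded function, and that
$$
|(\pa u)^{-1}|\le u(0)^{-1}\exp\{T\|u'\|_\infty/u(0)\}.
$$
Hence $\pa f(\cdot,\bx)$, $\pa\bar f$ and their inverses have variations bounded uniformly on $\cB$.

\medskip\noindent{\bf (F2)} One has $(1+\pa/N)K_N=\delta$, $\|K_N\|^2\le N/2$ and $|\delta_\tau*K_N-K_N|\le2N\tau$. For $\alpha\ge0$, let $K_N^\alpha$ be the gamma distribution with Laplace transform $(N/(N+z))^\alpha$. The binomial series defines a measure $(\delta-K_N)^\alpha$, with transform $(z/(N+z))^\alpha$, whose variation is at most $\sum_j|\binom\alpha j|<\infty$. For $J=\lceil r\rceil$ and $M\le N$, comparison of Laplace transforms gives
\begin{equation}\label{filt}
\begin{aligned}
K_N^J&=N^rK_N^{J-r}*(\delta-K_N)^r*I^r,\\
N^rI^r&=K_N^r*(\delta-K_N)^{J-r}*(\delta+NI^1)^J,\\
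K_M&=\big[(M/N)\,\delta+(1-M/N)K_M\big]*K_N .
\end{aligned}
\end{equation}

\noindent{\bf (F3)} If $\alpha>1$ and $u$ has a bounded $C^\alpha$ norm on a fixed interval, the Landau--Kolmogorov inequality states that $\|u'\|_\infty\le C\|u\|_\infty^{1-1/\alpha}$. Apply it to differences of functions along coordinate lines. It follows that $a'$ and the gradient of $D$ are continuous and depend continuously, in the uniform norm, on $\te\in\cB$. Consequently, the map $(\te,\bx)\mapsto\pa f_\te(\cdot,\bx)$ is uniformly continuous in total variation.

\medskip\noindent{\bf (F4)} Consider the functions on a box whose $C^{\alpha_i}$ norms in the $i$-th variable are at most $A$, and let $\beta=\sum_i1/\alpha_i$. For $\eta\le1$, this set has a uniform $\eta$-net of cardinality at most $\exp(C\eta^{-\beta})$. This is the anisotropic form of the bound of Kolmogorov and Tikhomirov (1959), and we recall the argument. Tensor-product piecewise polynomial interpolation on a grid with sides of the order $2^{-j/\alpha_i}$ has error at most $C2^{-j}$. So the difference of two consecutive interpolants lies in a ball of radius $C2^{-j}$ in a space of dimension at most $C2^{j\beta}$. For $j\le l$, cover this ball with accuracy $2^{-l}(l-j+1)^{-2}$. The result is a $C2^{-l}$-net whose log-cardinality is at most $C\sum_{j\le l}2^{j\beta}(l-j+1)\le C2^{l\beta}$.

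\end{document}
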